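# Detection Boundaries for Graph and Vertex Anomalies in Time Series of Two-Block Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how small an anomaly in a time series of graphs can be before no test finds it, and how much the surrounding graphs help. We study two-block graphs on $n$ vertices whose memberships drift as Markov chains. The anomaly moves the block contrast of two consecutive graphs in opposite directions, by bounded amounts that may vary arbitrarily between vertex pairs. When the parameters and this pattern are known, one explicit functional governs detection. A consistent test exists if it diverges. Every test is asymptotically powerless if it vanishes, under a degree condition that holds when expected degrees are at least $4n^{2/5}$.

Three consequences follow in this setting. A change at one vertex needs only the square root of the signal energy that a graph-wide change needs. At the community detection threshold, the useful time span is $n^{1/5}$ times the period over which memberships stay similar. At that threshold, past and future graphs together lower the graph-wide boundary from $n$ to $n^{4/5}$, while no number of past graphs alone changes its order.

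## 1 Introduction

For a time series of graphs on a common vertex set, Chen et al. (2020) pose two testing problems: whether a graph differs from its predecessor (GraphAD), and whether a given vertex does (VertexAD). Their tests embed a span of graphs jointly, using the multiple adjacency spectral embedding of Arroyo et al. (2021). They prove that the graph test is consistent when the Frobenius norm of the change diverges, provided the graphs share a subspace that is easy to estimate. They leave open which vertex anomalies are detectable. They also suggest matching the span to the period over which the eigenspace stays similar. We determine how far these guarantees and recommendations can be improved in a two-block model, over all tests.

Related work falls into three groups. Embedding tests have been analyzed when latent positions can be estimated consistently (Tang et al., 2017; Zheng and Tang, 2022). In that regime, Zhu (2026) gives sufficient conditions for finding anomalous vertices, and Brahma et al. (2026) obtain minimax rates for testing equality of subspaces. A second group proves lower bounds for comparing two networks without a surrounding series (Gangrade et al., 2018; Ghoshdastidar et al., 2020; Jin et al., 2024). A third studies community recovery under drift. Ghasemian et al. (2016) predicted the threshold that appears below as $\lambda_\infty=1$, and Dall'Amico et al. (2020) treated finitely many snapshots. We know of no earlier matching bounds for anomalies of general shape when the blocks are hard to estimate.

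Our lower bounds use the information-percolation method of Abbe and Boix (2018) and Polyanskiy and Wu (2018). We split percolation paths by length, as is usual for critical random graphs (Nachmias and Peres, 2008). Our tests average over self-avoiding paths, an idea due in community detection to Massoulié (2014), Mossel et al. (2018), and Hopkins and Steurer (2017). We show that the two methods give the same answer for every anomaly pattern in our model.

Section 2 gives the model, Section 3 the tests, and Section 4 the results. Section 5 discusses limitations. All proofs are in Appendix A.

## 2 Setup

### 2.1 Notation and Preliminaries

The letters $c,C$ denote positive absolute constants that may change between occurrences. We write $x\asymp y$ when $cy\le x\le Cy$. Unordered vertex pairs are written $e=\{i,j\}$, and matrices indexed by vertices have zero diagonal. All parameters may depend on $n$.

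### 2.2 A Latent Position Model with Drift

Let $\mathcal W$ be a set of $m$ consecutive integers, called epochs. The design is *retrospective* if $\mathcal W$ is symmetric about $0$, and *online* if it ends at $0$.

Each vertex has an unobserved label $\sigma_i^{(t)}\in\{\pm1\}$. The label sequences are independent Markov chains that start uniformly and flip with probability $(1-r)/2$ per epoch, where $r\in[1/2,1]$. Put $s_e^{(t)}=\sigma_i^{(t)}\sigma_j^{(t)}$.

Each epoch contains two graphs, $\mathbf A^{(t,-)}$ and $\mathbf A^{(t,+)}$. Given the labels, all edges are independent, with probabilities
$$
\mathbf P_e^{(t,\pm)}=\rho\Big[1+\big(\theta\pm\delta_e\mathbf 1\{t=0\}\big)s_e^{(t)}\Big],
\qquad 0<\rho\le\tfrac12,\quad 0<\theta\le\tfrac14,\quad |\delta_e|\le\tfrac14 .
$$
Using two graphs per epoch lets the tested pair have equal connectivity matrices under the null while the series drifts. When $\delta=0$, these are random dot product graphs with latent positions $\sqrt\rho\,(1,\sqrt\theta\,\sigma_i^{(t)})$. When also $r=1$, they share a subspace. The opposite signs of the perturbation follow Scenario 1 of Chen et al. (2020). The anomaly leaves expected degrees unchanged.

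Let $\beta=r^2$, and let $T$ be the largest eigenvalue of $\mathbf K=(\beta^{|t-t'|})_{t,t'\in\mathcal W}$. Define
$$
T_\infty=\frac{1+\beta}{1-\beta},\qquad S=\frac mT,\qquad
\lambda=\frac{2n\rho\theta^2}{1-\rho}\,T,\qquad
\lambda_\infty=\frac{2n\rho\theta^2}{1-\rho}\,T_\infty .
$$
Here $T_\infty$ is the period over which memberships stay similar. The ratio $S\asymp1+m/T_\infty$ counts such periods in the span. The signal-to-noise ratio of the series is $\lambda$.

## 3 Methodology

We test $H_0:\delta=0$ against the alternative $H_A$ given by a prescribed pattern $(\delta_e)$. Let $\mathcal R$ be the smallest sum of the two error probabilities over all tests, with $\rho,\theta,r$ and the pattern known. A lower bound on $\mathcal R$ also applies to every composite problem containing this one.

Set $q_{ij}=\rho\delta_{ij}^2$, $\mathbf Q=(q_{ij})$, and $a_i=\sum_jq_{ij}$. Thus $4\rho a_i$ is the squared change in row $i$ of the connectivity matrix. Our results are stated through
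$$
\mathcal E(\kappa)=\|\mathbf Q\|_F^2+\kappa\sum_{i=1}^n(a_i+a_i^2).
$$

The first term corresponds to a statistic that uses only the tested pair:
$$
U_0=\sum_eq_e\Big[\rho^2\theta^2-(\mathbf A_e^{(0,+)}-\rho)(\mathbf A_e^{(0,-)}-\rho)\Big].
$$
The other terms correspond to cycles through one or two changed edges. Define
$$
Y_e^{(t)}=\mathbf A_e^{(t,+)}+\mathbf A_e^{(t,-)},\qquad
Z_e^{(t)}=\frac{Y_e^{(t)}-2\rho}{2\rho\theta},\qquad
D_e=\mathbf A_e^{(0,+)}-\mathbf A_e^{(0,-)},\qquad
\widetilde D_e=\frac{D_e}{2\rho\delta_e}.
$$
Also put $\mu=\mathbf K/T$ and $\omega(t,t')=1+|t-t'|/T$.

**Algorithm 1 (cycle test).** The input is the series and a length $L$.

1. Choose a family of *probes*. If $\sum a_i\ge\sum a_i^2$, the probes are the single edges. Otherwise they are the two-edge paths with center in a vertex set $V_1$ and both endpoints outside it. A probe $F$ has weight $q^F=\prod_{e\in F}q_e$, and $V_1$ is chosen to maximize $\Omega=\sum_Fq^F$. Fix an order for the endpoints of each probe.
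2. Give $F$ probability $q^F/\Omega$. Join its endpoints by a random path $\gamma=(v_0,\dots,v_\ell)$. The length $\ell$ is uniform on the integers in $(L/2,L]$. The interior vertices are sampled without replacement from the vertices outside $F$.
3. Set $t_0=t_{\ell+1}=0$. Draw epochs $t_1,\dots,t_\ell$ for the edges of $\gamma$ with probability proportional to $\prod_{k=0}^\ell\mu(t_k,t_{k+1})$. Condition on $\sum_k\omega(t_k,t_{k+1})^2\le C_0L$, where $C_0$ is a large absolute constant.
4. Let $U$ be the exact average, over these choices, of
$$
U(F,\gamma)=r^{-\sum_k|t_{k+1}-t_k|}\prod_{e\in F}\widetilde D_e\prod_{k=1}^{\ell}Z^{(t_k)}_{v_{k-1}v_k}.
$$

Reject $H_0$ if $U\ge1/2$. The length $L$ is specified in Appendix A.5.

## 4 Theory

**Theorem 1 (retrospective design).** *Let*
$$
w_0=\max\{n^{-2/5},(nS)^{-1/3}\},\qquad w=\min\{1,\max(w_0,|\lambda-1|)\},
$$
$$
\kappa=\begin{cases}\dfrac1n\Big(\dfrac1{\sqrt w}+\dfrac1{Sw}\Big),&\lambda\le1,\\[2mm] w^2,&\lambda>1.\end{cases}
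$$

*(a) If $n\rho Tw\ge4$, then $\mathcal R\ge1-C\sqrt{\mathcal E(\kappa)}$.*

*(b) If $\mathcal E(\kappa)\to\infty$ as $n\to\infty$, then $\mathcal R\to0$.*

**Theorem 2 (online design).** *Let $r<1$, and put*
$$
w=\min\{1,\max(n^{-1/3},\lambda_\infty-1)\},\qquad\kappa=w^3.
$$

*(a) If $n\rho T_\infty w\ge4$, then $\mathcal R\ge1-C\sqrt{\mathcal E(\kappa)}$ for every $m$.*

*(b) There is an absolute constant $C_2$ such that, if $m\ge C_2T_\infty/\sqrt w$ and $\mathcal E(\kappa)\to\infty$, then $\mathcal R\to0$.*

Both degree conditions hold if $n\rho\ge4n^{2/5}$. For fixed $\lambda\ne1$, a large constant degree suffices in Theorem 1. The upper bounds need no degree condition.

### 4.1 Detectability Analysis

Define the energy of the anomaly as $\mathcal D=\|\mathbf P^{(0,+)}-\mathbf P^{(0,-)}\|_F^2/\rho$. We call $\mathcal D^*$ the *detection boundary* if $\mathcal R\to1$ when $\mathcal D/\mathcal D^*\to0$, and $\mathcal R\to0$ when $\mathcal D/\mathcal D^*\to\infty$.

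**Corollary 3.** *Assume the degree and span conditions of the relevant theorem.*

*(GraphAD) If $\delta_e$ is constant over all pairs, then $\mathcal D^*=\kappa^{-1}$.*

*(VertexAD) If $\delta_e$ is constant on the pairs containing a given vertex and zero elsewhere, then $\mathcal D^*=\kappa^{-1/2}$.*

The second pattern is a displacement of one latent position.

**Corollary 4.** *In the retrospective design, if $r<1$ and $\lambda_\infty\le1$, then*
$$
\kappa\asymp\frac1n\min\Big\{1+\frac m{T_\infty},\ (1-\lambda_\infty)^{-1/2},\ n^{1/5}\Big\}.
$$

At $\lambda_\infty=1$, and under the degree condition, the boundary therefore improves until $m\asymp n^{1/5}T_\infty$ and then stops improving. A span of order $T_\infty$ loses a factor $n^{1/5}$ for GraphAD. Yet the labels at the ends of the useful span have correlation at most $\exp(-cn^{1/5})$ with the tested labels.

**Example.** Let $\rho$ be constant, $r<1$, and $m\ge n^{1/5}T_\infty$. The detection boundaries are as follows, where $n^{-1/3}\le\epsilon\le1$.

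| Problem | Fixed $\lambda_\infty<1$ | $\lambda_\infty=1$ | $\lambda_\infty=1+\epsilon$ |
|---|---|---|---|
| Retrospective GraphAD | $n$ | $n^{4/5}$ | $\epsilon^{-2}$ |
| Retrospective VertexAD | $n^{1/2}$ | $n^{2/5}$ | $\epsilon^{-1}$ |
| Online GraphAD | $n$ | $n$ | $\epsilon^{-3}$ |
| Online VertexAD | $n^{1/2}$ | $n^{1/2}$ | $\epsilon^{-3/2}$ |

**Remark.** Take the retrospective design with $r=1$, constant $\rho$, and the GraphAD pattern. This is a common-subspace model. The conclusion of Theorem 1 of Chen et al. (2020) is that every change of diverging Frobenius norm is detected. By Corollary 3, that conclusion is attainable here if and only if $\liminf\lambda>1$. No number of graphs makes a change of vanishing norm detectable.

## 5 Discussion

### 5.1 Limitations and Extensions

Our upper bounds concern two symmetric blocks with known parameters and a known pattern. They show that the lower bounds are sharp, but we do not claim that Algorithm 1 runs in polynomial time. We have not determined the cost of searching over an unknown set of anomalous vertices. The degree condition excludes very sparse series close to the threshold. Persistent changes, and changes of one graph against a known baseline, are different problems and may be easier.

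### 5.2 Conclusion

In this model, the surrounding graphs affect the order of the detection boundary through the single number $\kappa$. The shape of the anomaly enters through $\|\mathbf Q\|_F^2$, $\sum a_i$, and $\sum a_i^2$. The last quantity explains why a change concentrated at one vertex is easier to detect than the same energy spread over the graph.

## References

Abbe, E. and Boix, E. (2018). An information-percolation bound for spin synchronization on general graphs. arXiv:1806.03227.

Arroyo, J., Athreya, A., Cape, J., Chen, G., Priebe, C. E., and Vogelstein, J. T. (2021). Inference for multiple heterogeneous networks with a common invariant subspace. *J. Mach. Learn. Res.*, 22.

Brahma, R., Agterberg, J., and Chen, Y. (2026). Two-sample hypothesis testing for subspace equality in network data. arXiv:2606.06482.

Chen, G., Arroyo, J., Athreya, A., Cape, J., Vogelstein, J. T., Park, Y., White, C., Larson, J., Yang, W., and Priebe, C. E. (2020). Multiple network embedding for anomaly detection in time series of graphs. arXiv:2008.10055.

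Dall'Amico, L., Couillet, R., and Tremblay, N. (2020). Community detection in sparse time-evolving graphs with a dynamical Bethe-Hessian. arXiv:2006.04510.

Feller, W. (1971). *An Introduction to Probability Theory and Its Applications*, Vol. II. Wiley.

Gangrade, A., Venkatesh, P., Nazer, B., and Saligrama, V. (2018). Testing changes in communities for the stochastic block model. arXiv:1812.00769.

Ghasemian, A., Zhang, P., Clauset, A., Moore, C., and Peel, L. (2016). Detectability thresholds and optimal algorithms for community structure in dynamic networks. *Phys. Rev. X*, 6.

Ghoshdastidar, D., Gutzeit, M., Carpentier, A., and von Luxburg, U. (2020). Two-sample hypothesis testing for inhomogeneous random graphs. *Ann. Statist.*, 48.

Grimmett, G. (1999). *Percolation*, 2nd ed. Springer.

Hopkins, S. B. and Steurer, D. (2017). Efficient Bayesian estimation from few samples: community detection and related problems. *FOCS*.

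Jin, J., Ke, Z. T., Luo, S., and Ma, Y. (2024). Optimal network pairwise comparison. arXiv:2408.06987.

Massoulié, L. (2014). Community detection thresholds and the weak Ramanujan property. *STOC*.

Mossel, E., Neeman, J., and Sly, A. (2018). A proof of the block model threshold conjecture. *Combinatorica*, 38.

Nachmias, A. and Peres, Y. (2008). Critical random graphs: diameter and mixing time. *Ann. Probab.*, 36.

Polyanskiy, Y. and Wu, Y. (2018). Application of information-percolation method to reconstruction problems on graphs. arXiv:1806.04195.

Tang, M., Athreya, A., Sussman, D. L., Lyzinski, V., Park, Y., and Priebe, C. E. (2017). A semiparametric two-sample hypothesis testing problem for random graphs. *J. Comput. Graph. Statist.*, 26.

Zheng, R. and Tang, M. (2022). Limit results for distributed estimation of invariant subspaces in multiple networks inference and PCA. arXiv:2206.04306.

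Zhu, X. (2026). Anomaly detection in autoregressive networks. arXiv:2608.15047.

## Appendix A: Proofs

We use three classical facts (Grimmett, 1999, Chapter 2; Feller, 1971, Chapter XII).

- **Harris's inequality.** Decreasing functions of independent variables are nonnegatively correlated.
- **The BK inequality.** In independent percolation, the probability that increasing events occur on disjoint edge sets is at most the product of their probabilities.
- **Sparre Andersen's bound.** A symmetric random walk started at $0$ stays strictly negative for $k$ steps with probability at most $\binom{2k}k4^{-k}\le k^{-1/2}$.

### A.1 Kernel estimates

For $r<1$, let $\mu_\infty(t,t')=\beta^{|t-t'|}/T_\infty$ on $\mathbb Z$. This *free walk* has step variance at most $CT_\infty^2$ and characteristic function
$$
\widehat\mu_\infty(y)=\big[1+(T_\infty^2-1)\sin^2(y/2)\big]^{-1}.
$$
Since $T_\infty\ge5/3$, Fourier inversion gives $\mu_\infty^\ell(t,t')\le C/(T_\infty\sqrt\ell)$. Let $\nu$ be the restriction of $\mu_\infty$ to $t,t'\le0$. It describes the walk killed on becoming positive.

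**Lemma 5.** *For $t\le0$ and $k\ge1$,*
$$
\sum_{g\ge1}\nu^g(t,0)\le\frac C{T_\infty},\qquad
\sum_{t'}\nu^k(0,t')\Big(1+\frac{|t'|}{T_\infty}\Big)\le C,\qquad
\sum_{t'}\nu^k(t,t')\le\frac{C(1+|t|/T_\infty)}{\sqrt k}.
$$

*Proof.* A step into $[0,\infty)$ lands at $0$ with conditional probability $1-\beta$, and otherwise kills the walk. The first sum is therefore at most $(1-\beta)/\beta$.

The position at killing has mean $1/(1-\beta)$. Hence $|t|+1/(1-\beta)$ is harmonic for $\nu$, which gives the second bound.

Let $\tau$ be the killing time from $0$. Prepending a negative step, which has probability at least $1/5$, and applying Sparre Andersen's bound gives $\mathbb P(\tau>k)\le C/\sqrt k$. The killing time from $t$ is a stopped sum of the waiting times between record maxima, which are independent copies of $\tau$. Record increments are geometric, so the number of terms has mean $1+(1-\beta)|t|$. Wald's identity for $\min(\tau,k)$ and Markov's inequality give the third bound. ∎

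Put $d_\ell=\ell^{-1/2}+S^{-1}$, $k_0=\lceil S^2\rceil$, and $\mu_2(t,t')=\omega(t,t')^2\mu(t,t')$. Let $b=1$ in the retrospective design and $b=1/S$ in the online design.

**Lemma 6.** *There is an absolute constant $C_1$ for which the following hold.*

*(i) $T\asymp\min(m,T_\infty)$ and $1-T/T_\infty\asymp S^{-2}$. In particular, $T_\infty/T\le1+C/S^2$ if $S>C_1$.*

*(ii) For $\ell\ge1$, the entries of $\mu^\ell$ are at most $Cd_\ell/T$ and its row sums are at most $C$. Also $\sum_{t'}\omega(t,t')^3\mu(t,t')\le C$.*

*(iii) Let $\ell\ge3$ and $0\le k<\ell$. In the online design, assume also $S>C_1$ and $\ell\ge7k_0$. Then*
$$
\mu^\ell(0,0)\ge\frac{cb^2d_\ell}T,\qquad
(\mu^k\mu_2\mu^{\ell-1-k})(0,0)\le\frac{Cb^2d_\ell}T,\qquad
\sum_{g=1}^\ell\mu^g(0,t)\le\frac{Cb\,\ell d_\ell}T.
$$

*Proof.* If $r=1$, then $S=1$ and every entry of $\mu$ is $1/m$, so the claims are immediate. Let $r<1$.

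(i) Row sums give $T\le\min(m,T_\infty)$. The constant test vector gives the matching lower bound. Next,
$$
1-T/T_\infty=\min_f\frac1{2\pi}\int_{-\pi}^{\pi}(1-\widehat\mu_\infty)|\widehat f|^2,
$$
where $f$ ranges over unit vectors supported on $\mathcal W$, and $1-\widehat\mu_\infty(y)\asymp\min(1,T_\infty^2y^2)$. A tent function gives the upper bound $C\min(1,T_\infty^2/m^2)\asymp S^{-2}$. Since $|\widehat f|^2\le m$, at least half of the Fourier mass lies in $|y|\ge\pi/(2m)$. This gives the lower bound.

(ii) The matrix $\mu$ is positive semidefinite with norm one. Hence the largest entry of $\mu^\ell$ is on the diagonal and is nonincreasing in $\ell$. If $S\le C_1$, the resulting bound $1/T$ suffices. If $S>C_1$, then (i) gives $\mu^\ell\le C\mu_\infty^\ell$ entrywise for $\ell\le3k_0$. For larger $\ell$, the entries are therefore at most $C/(TS)=C/m$. The last claim follows by summing a geometric series and using (i).

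(iii) Let $\psi$ be the positive unit leading eigenvector, so that $\mu^\ell(0,0)\ge\psi(0)^2$. Extend it to $\mathbb Z$ by $\psi(t)=T^{-1}\sum_{t'\in\mathcal W}\beta^{|t-t'|}\psi(t')$. For $t\in\mathcal W$, direct calculation gives
$$
\psi(t+1)-2\psi(t)+\psi(t-1)=\frac{(1-\beta)^2}{\beta}\Big(1-\frac{T_\infty}T\Big)\psi(t)\le0.
$$

*Retrospective design.* The second and third bounds follow from (ii). By symmetry and concavity, $\psi(0)^2\ge1/m$, which proves the first bound for $\ell\ge cS^2$. For $\ell<cS^2$, Kolmogorov's inequality keeps the free walk within $CT\sqrt\ell$ of $0$, and hence inside $\mathcal W$, with probability at least $1/2$. Since $\mu\ge\mu_\infty$ on $\mathcal W$, Cauchy–Schwarz gives
$$
\mu^\ell(0,0)\ge\mu^{2\ell}(0,0)=\sum_t\mu^\ell(0,t)^2\ge c/(T\sqrt\ell).
$$

*Online design.* Here $d_\ell\asymp1/S$. Concavity and $\psi(1)=\beta\psi(0)$ give $\max\psi\le CS\psi(0)$. Thus $\psi(0)^2\ge c/(S^2m)$, which is the first bound.

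For $g\le3k_0$, we have $\mu^g\le C\nu^g$. Lemma 5 and (ii) then give
$$
\sum_{t'}\mu^g(t,t')\le\frac{C\omega(0,t)}S\quad(g\ge k_0),\qquad
\mu^g(t,0)\le\frac{C\omega(0,t)}{S^2m}\quad(g\ge3k_0). \tag{1}
$$
The second estimate follows from the first by writing $\mu^g=\mu^{k_0}\mu^{g-2k_0}\mu^{k_0}$.

Since $\omega\le1+S$, Lemma 5 and (1) prove the third bound. They also show that $\sum_t\mu^k(0,t)\omega(0,t)\le C$ for all $k$. For the second bound, symmetry lets us assume $\ell-1-k\ge3k_0$. Apply (1) to that power, and use $\sum_{t'}\mu_2(t,t')\omega(0,t')\le C\omega(0,t)$. ∎

### A.2 A percolation estimate

Consider the sites $[n]\times\mathcal W$. Open each *vertical* edge $(i,t)(i,t+1)$ with probability $\beta$. Independently, open each *horizontal* edge $(i,t)(j,t)$ with probability
$$
\eta=\frac{2\rho\theta^2(1+\theta^2)}{1-\rho}<\frac12 .
$$
Let $\chi$ be the probability that two given distinct sites of epoch $0$ are connected.

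**Lemma 7.** *Under the condition in part (a) of either theorem, $\chi\le C\kappa$.*

*Proof.* We may assume $\lambda<2$ in Theorem 1 and $\lambda_\infty<2$ in Theorem 2, since otherwise $\kappa=1$. Put $\lambda^+=n\eta T$ and $\lambda'=\lambda^+/(1-\eta)$. Define $\lambda_\infty^+$ and $\lambda_\infty'$ in the same way from $T_\infty$. The two degree conditions give $\lambda^+\le\lambda+w/2$ and $\lambda_\infty^+\le\lambda_\infty+w/2$, respectively. Also $\eta\le3/n$.

*Long paths.* Define vectors on $\mathcal W$ by $z_0=1$ and $z_{k+1}=1-\exp(-\lambda'\mu z_k)$. We claim that $z_k(t)$ bounds the probability that an open self-avoiding path with $k$ horizontal edges starts at $(i,t)$.

Delete the starting site. The events that its neighbors can continue the path are increasing. By Harris's inequality, making them independent can only raise the probability of success. Induction therefore bounds that probability by its value on the tree of nonbacktracking walks. On the tree, condition on the open vertical interval $J$ containing $t$. By induction on $k$, the probability of having no path with $k+1$ horizontal edges is at least $\prod_{t'\in J}(1-\eta z_k(t'))^n$. The inequality $1-\eta z\ge e^{-\eta z/(1-\eta)}$ and Jensen's inequality prove the claim.

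The recursion gives $z_{k+1}+z_{k+1}^2/2\le\lambda'\mu z_k$. Let $y_k$ be the root mean square of $z_k$. Taking the inner product with $z_{k+1}$ gives $y_{k+1}+y_{k+1}^2/2\le\lambda'y_k$. Hence
$$
\frac1{y_{k+1}}\ge\frac1{\lambda'y_k}+\frac13 .
$$
Put $L=\lceil1/w\rceil$. If $\lambda'\le1+Cw$, it follows that $y_L\le Cw$. The recursion on all of $\mathbb Z$ dominates $z_k$ and is constant in $t$. The same calculation therefore gives
$$
\max_tz_L(t)\le Cw\qquad\text{if }\lambda_\infty'\le1+Cw. \tag{2}
$$

Count the connecting paths with fewer than $4L$ horizontal edges, and apply BK to the two ends of any longer path. This gives
$$
\chi\le\frac Tn\sum_{1\le\ell<4L}(\lambda^+)^\ell\mu^{\ell+1}(0,0)+z_{2L}(0)^2. \tag{3}
$$

*Retrospective design.* If $\lambda\le1-w_0$, then $\lambda^+\le1-w/2$. Counting paths of all lengths gives $\chi\le(C/n)\sum_\ell(1-w/2)^\ell d_\ell\le C\kappa$.

Otherwise $\kappa\asymp w^2$ and $\lambda'\le1+Cw$. The first term of (3) is at most $C(\sqrt L+L/S)/n\le Cw^2$, because $w\ge w_0$. If $S^2\le C_1^2L$, the entries of $\mu^L$ are at most $C/m$, so
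$$
z_{2L}(0)\le(\lambda')^L(\mu^Lz_L)(0)\le Cy_L\le Cw.
$$
If $S^2>C_1^2L$, Lemma 6(i) gives $\lambda_\infty'\le1+Cw$. Then (2) applies, and $z_{2L}\le z_L$.

*Online design.* Since $T\mu\le T_\infty\nu$, Lemma 5 bounds the first term of (3) by $C/n\le Cw^3$. Lemma 5 and (2) also give $z_{2L}(0)\le Cw\sum_t\nu^L(0,t)\le Cw^{3/2}$. ∎

### A.3 Proof of the lower bounds

We may assume that $\mathcal E=\mathcal E(\kappa)$ is below a small absolute constant.

**Step 1: the chain rule.** The sums $Y$ and the differences $D$ at epoch $0$ are sufficient for the test. Given the labels, the anomaly changes the probability vector of $Y_e^{(0)}$ by $\rho^2\delta_e^2(-1,2,-1)$. Each null probability is at least $c\rho^2$. The sums therefore contribute at most $C\|\mathbf Q\|_F^2$ to the Kullback–Leibler divergence.

Under $H_0$ and given all sums, the nonzero $D_e$ are independent fair signs. Let $\mathcal F_e$ contain every edge indicator except the two for $e$ at epoch $0$. Put $h_e=\mathbb E_A[s_e^{(0)}\mid\mathcal F_e]$. Then
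$$
\mathbb E_A[D_e\mid\mathcal F_e]=2\rho\delta_eh_e,\qquad
\mathbb P_A(Y_e^{(0)}=1\mid\mathcal F_e)\ge c\rho .
$$
Thus $\mathbb E_A[D_e\mid\mathcal F_e,Y_e^{(0)}]$ has second moment at most $Cq_e\mathbb E_Ah_e^2$. A sign of mean $y$ has divergence at most $y^2$ from a fair sign. The chain rule and Jensen's inequality now give
$$
\operatorname{KL}(\mathbb P_A\|\mathbb P_0)\le C\|\mathbf Q\|_F^2+C\sum_eq_e\,\mathbb E_Ah_e^2. \tag{4}
$$

**Step 2: comparison with percolation.** We use the one-observation comparison behind information percolation. Suppose a binary observation $O$ depends on everything else only through a sign $s$. Suppose also that its squared correlation with $s$ is at most $\alpha$ under every law of $s$.

For a target $X$ and other data $\mathcal F$, write $\mathbb E[X\mid\mathcal F,s]=g_0+g_1s$. Observing $O$ increases the second moment of the posterior mean of $X$ by at most $\alpha\,\mathbb E[g_1^2\operatorname{Var}(s\mid\mathcal F)]$. This is exactly the increase from revealing $s$ with probability $\alpha$. We may therefore make that replacement, one observation at a time, when bounding $\mathbb E_Ah_e^2$.

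If $O$ is Bernoulli with mean $\rho(1+\vartheta s)$ and $\mathbb Es=h$, the squared correlation is
$$
\frac{\rho\vartheta^2(1-h^2)}{(1+\vartheta h)(1-\rho-\rho\vartheta h)}
\le\frac{\rho\vartheta^2}{1-\rho}\cdot\frac{1-h^2}{1-|\vartheta h|}
\le\frac{\rho\vartheta^2(1+\vartheta^2)}{1-\rho}.
$$
The two observations of a pair $f$ thus reveal $s_f^{(t)}$ with probability at most $\eta$ for $t\ne0$. At $t=0$ the bound is $\eta+12q_f$, because the terms odd in $\delta_f$ cancel.

Next give the observer independent fair signs $g_i^{(t)}$ for $t\ne0$, and set $g_i^{(0)}=1$. This does not change the posterior. The variables $\widetilde\sigma=g\sigma$ are independent fair signs. The observer sees their products on the revealed horizontal edges. The observer also sees $g_i^{(t)}g_i^{(t+1)}$, which is $\widetilde\sigma_i^{(t)}\widetilde\sigma_i^{(t+1)}$ times an independent sign of mean $r$. These vertical observations have squared correlation at most $\beta$, so we replace them too.

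In the resulting experiment, $s_e^{(0)}$ is known if its endpoints are connected and is a fair sign otherwise. Call the open edges of Appendix A.2 *blue*. Independently color each horizontal edge $f$ of epoch $0$ *red* with probability $24q_f$. We have shown that $\mathbb E_Ah_e^2$ is at most the probability that colored edges other than $e$ join the endpoints of $e$.

**Step 3: counting cycles.** Such a connection forms a cycle with $e$, which we count as red. Put $\widetilde{\mathbf Q}=24\mathbf Q$, so that $\|\widetilde{\mathbf Q}\|_F\le1/2$. Entirely red cycles contribute at most $\sum_{k\ge3}\operatorname{tr}\widetilde{\mathbf Q}^k\le C\|\mathbf Q\|_F^2$ to the sum in (4).

Every other cycle alternates between $j\ge1$ red paths and $j$ edge-disjoint blue connections between distinct sites of epoch $0$. The total weight of red paths, allowing a choice of marked edge, is at most
$$
W=\sum_{k\ge1}k\,\mathbf 1^\top\widetilde{\mathbf Q}^k\mathbf 1\le C\sum_i(a_i+a_i^2).
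$$
Here we used $\mathbf 1^\top\widetilde{\mathbf Q}^k\mathbf 1\le2^{2-k}\|\widetilde{\mathbf Q}\mathbf 1\|^2$ for $k\ge2$. By BK and Lemma 7, these cycles contribute at most $\sum_{j\ge1}(\chi W)^j\le C\mathcal E$. Thus (4) is at most $C\mathcal E$, and Pinsker's inequality proves part (a) of both theorems. ∎

### A.4 Overlap of two paths

Define
$$
\frac1p=\frac12+\frac{1-\rho}{2\rho\theta^2},\qquad N=n-L-1,\qquad x=NpT,\qquad x_*=\max_{L/2<\ell\le L}x^{-\ell},
$$
$$
B=\sqrt L+\frac LS,\qquad G=\sum_{k=0}^Lx^{-k},\qquad \zeta=\frac{LBG}n,\qquad
\Lambda=\frac1{b^2}\Big(G^2+\frac{nx_*}B\Big).
$$
For a path $\gamma$ from Algorithm 1, let $I_{v_k}$ be the closed interval between $t_k$ and $t_{k+1}$, and write $|I|$ for length. Two paths *share* an edge if they use the same pair at the same epoch. Set
$$
\Phi(\gamma,\gamma')=p^{-\#\{\text{shared edges}\}}\prod_{v\in\gamma\cap\gamma'}\beta^{-|I_v\cap I'_v|}.
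$$

**Lemma 8.** *Suppose $6\le L\le n/4$, $x^{-L}\le2$, and $\zeta\le c$. In the online design, suppose also $S>C_1$ and $L\ge14k_0$. Draw $\gamma,\gamma'$ independently for fixed probes $F,F'$. Then $\mathbb E\Phi$ is at most $1+C\zeta$, $C\sqrt\Lambda$, or $C\Lambda$ when the probes have zero, one, or two common endpoints, respectively.*

*Proof.* By Lemma 6(iii) and Markov's inequality, the conditioning in Step 3 of Algorithm 1 has probability at least $1/2$. Consequently,
$$
\mathbb P(\ell,t_1,\dots,t_\ell)\le\frac{CT}{Bb^2}\prod_k\mu(t_k,t_{k+1}),\qquad
\mathbb E[\omega(t_k,t_{k+1})^2\mid\ell]\le C. \tag{5}
$$
Any $j$ interior positions take prescribed vertices with probability at most $N^{-j}$.

Fix $\gamma'$. For $v\in\gamma'$, put $\omega_v=1+|I_v'|/T$ and $f_v(t)=\beta^{\operatorname{dist}(t,I'_v)}$. Then $\sum_{t\in\mathcal W}f_v(t)\le CT\omega_v$ and $\sum_v\omega_v^2\le C_0L$.

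Call $v$ a *contact* if it lies on both paths and $I_v$ meets $I_v'$. A *run* is a maximal sequence of contacts joined by shared edges, and may be a single vertex. Without contacts, $\Phi=1$. We sum probability times $\Phi$ over all other paths $\gamma$ by splitting them into runs and gaps.

*Runs.* A contact entered at epoch $t$ and left at epoch $t'$ has weight
$$
\mu(t,t')\beta^{-|I_v\cap I'_v|}=f_v(t)f_v(t')/T.
$$
A run from $u$ to $v$ follows $\gamma'$, so its length $k(u,v)$ and its internal epochs are determined. Including the vertex probabilities, its weight is at most
$$
f_u(t)f_v(t')\,x^{-k(u,v)}/(NT).
$$
There is an extra factor $N$ for each endpoint of $\gamma$ in the run, since those vertices are fixed.

*Gaps.* Sum over the number $g$ of noncontacts in a gap, and over its epochs. By Lemma 6(ii), a gap between two runs contributes at most
$$
\sum_{g=0}^Lf_v^\top\mu^gf_u\le CTB\,\omega_v\omega_u .
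$$
By Lemma 6(iii), a nonempty initial or final gap contributes at most $CBb\,\omega_u$, where $u$ is the adjacent contact. The choices for one run satisfy
$$
\sum_{u,v}\omega_u\omega_vx^{-k(u,v)}\le2G\sum_v\omega_v^2\le CLG.
$$

*Summation.* Let $i,i'$ be the endpoints of $\gamma$. Put $G_i=\sum_v\omega_vx^{-k(i,v)}$ if $i\in\gamma'$, and $G_i=0$ otherwise. By (5), paths with $j$ runs and neither endpoint a contact contribute at most
$$
\frac{CT}{Bb^2}(CBb)^2(CTB)^{j-1}\Big(\frac{CLG}{NT}\Big)^j\le(C\zeta)^j.
$$
If $i$ is a contact, the factor $(CBb)(CLG/(NT))$ for the initial gap and first run is replaced by $G_i/T$. The same holds at $i'$. Summing over $j$, paths with an endpoint contact contribute at most
$$
C(G_i+G_{i'})/b+CG_iG_{i'}/b^2,
$$
apart from the case of one run covering all of $\gamma$. That case contributes at most $Cnx_*/(Bb^2)$, and it requires $i,i'\in\gamma'$.

Given the vertices of $\gamma'$, (5) gives $\mathbb EG_i^2\le CG^2$. Hence
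$$
\mathbb E\Phi\le1+C\zeta+\frac{CG}b\big[\mathbb P(i\in\gamma')+\mathbb P(i'\in\gamma')\big]+C\Lambda\,\mathbb P(i,i'\in\gamma').
$$
Each of $i,i'$ that is not an endpoint of $F'$ costs a factor $CL/n$ in these probabilities. The hypotheses give $Bb\ge1$ and $Lx_*\le2G$. Therefore $LG/(nb)\le\zeta$ and $L\Lambda/n\le CG/b\le C\sqrt\Lambda$. The three bounds follow. ∎

### A.5 Proof of the upper bounds

It suffices to show that every subsequence has a further subsequence on which $\mathcal R\to0$.

Given the labels, $U_0$ has mean $0$ under $H_0$ and mean $\rho\sum_eq_e^2$ under $H_A$. Its variance is at most $C\rho^2\sum_eq_e^2$ under both. This settles the case $\|\mathbf Q\|_F\to\infty$.

Assume now that $\|\mathbf Q\|_F$ is bounded. Constants below may depend on the subsequence. Since $\sum(a_i+a_i^2)\le n(\|\mathbf Q\|_F+\|\mathbf Q\|_F^2)$, we have $n\kappa\to\infty$. For single-edge probes, $\Omega=\frac12\sum a_i$. For two-edge probes, a uniformly random $V_1$ shows that $\Omega\ge(\sum a_i^2-\|\mathbf Q\|_F^2)/16$. In either case, $\Omega\ge c\sum(a_i+a_i^2)$ eventually, and $\kappa\Omega\to\infty$.

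**Step 1: moments.** Given the labels, $Z_e^{(t)}$ has mean $s_e^{(t)}$. The conditional mean of $\widetilde D_e$ is $s_e^{(0)}$ under $H_A$ and $0$ under $H_0$. Thus $\mathbb E_AU=1$ and $\mathbb E_0U=0$.

Consider two cycles $(F,\gamma)$ and $(F',\gamma')$. On a shared edge with sign $s$, the conditional mean of the product of their factors has the form $\alpha+\alpha's$. Direct calculation under $H_A$ gives the following.

- For $Z^2$: $0\le\alpha\le1/p$ and $\alpha'=\alpha_*$, where $\alpha_*=(1-2\rho)/(2\rho\theta)$.
- For $Z\widetilde D$: $\alpha=0$ and $\alpha'=\alpha_*$.
- For $\widetilde D^2$: $|\alpha'|\le\alpha\le1/q_e$.

Also $0\le\alpha_*\le\min\{\theta/p,\ 1/(\theta q_e)\}$.

Expand the product over the shared edges. Negating the whole label sequence of one vertex preserves the law of the labels. A term therefore has mean zero unless the edges assigned $\alpha'$ have even degree at every vertex. Those edges lie on a simple cycle, so they are either none of it or all of it.

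In the first case, the intervals $I_v,I_v'$ at a common vertex give a label moment $r^{|I_v|+|I_v'|-2|I_v\cap I'_v|}$. After normalization, the term is at most
$$
\Phi(\gamma,\gamma')\prod_{e\in F\cap F'}q_e^{-1}. \tag{6}
$$

In the second case, the cycles coincide. For fixed $(F,\gamma)$ there are at most $L+2$ such choices of $(F',\gamma')$. Bound $|\alpha'|$ by $\theta/p$ on $\gamma'$ and by $1/(\theta q_e)$ on $F'$. The remaining label factor is $r^{-\sum_v|I'_v|}$, which is absorbed by the factor $\beta^{\sum_v|I'_v|}$ in (5). The total contribution is at most
$$
C(L+2)\theta^{L/2-2}\frac{nx_*}{Bb^2\Omega}\le\frac{C\Lambda}\Omega .
$$

**Step 2: summing over probes.** In the average of (6), the pair $(F,F')$ has weight $q^{F\cup F'}/\Omega^2$. There are four cases.

- Pairs without a common endpoint share no edge and have total weight at most $1$.
- Equal probes have total weight $1/\Omega$.
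- Distinct probes sharing an edge have the same center and exactly one common endpoint. Their total weight is at most $\sum a_i^3/\Omega^2\le C/\sqrt\Omega$.
- The remaining pairs have total weight at most $\sum a_i^2/\Omega^2$ for single edges, and $\|\mathbf Qa\|^2/\Omega^2$ for two-edge paths. Both bounds are at most $C/\Omega$.

Under the hypotheses of Lemma 8, it follows that
$$
\operatorname{Var}_AU\le C\big(\zeta+\sqrt{\Lambda/\Omega}+\Lambda/\Omega\big). \tag{7}
$$
Under $H_0$, terms with $F\ne F'$ vanish because some $D_e$ appears exactly once. The terms with $F=F'$ obey the same bounds as above, so $\operatorname{Var}_0U\le C\Lambda/\Omega$. By Chebyshev's inequality, $\mathcal R$ is at most a constant times the right side of (7).

**Step 3: choosing $L$.** The definition of $p$ gives
$$
x\ge\Big(1-\frac{L+1}n\Big)\frac{\lambda}{1+\lambda/(2n)}. \tag{8}
$$
Each choice below has $L\to\infty$ and $L/n=o(w)$. Write $B(y)=\sqrt y+y/S$. In the retrospective design, $B(1/w_0)\asymp nw_0^2$.

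*Retrospective design, with $(\lambda-1)/w_0$ bounded above.* Here $\kappa\asymp B(1/w)/n\le Cw^2$, and $n\kappa\to\infty$ forces $w\to0$. Fix a small $\varepsilon>0$ and take $L=\lfloor\varepsilon/w\rfloor$. By (8), eventually $x\ge1-2w$. Hence
$$
x^{-L}\le2,\qquad G\le CL,\qquad \zeta\le C\varepsilon^2,\qquad \Lambda\le C/(\varepsilon\kappa).
$$
Since $\kappa\Omega\to\infty$, we obtain $\limsup\mathcal R\le C\varepsilon^2$. Let $\varepsilon\downarrow0$.

*Retrospective design, with $(\lambda-1)/w_0\to\infty$.* Put $\xi=w/w_0\to\infty$ and $L=\lceil24w^{-1}\log\xi\rceil$. Eventually $x\ge1+w/2$, so $G\le3/w$ and $x_*\le\xi^{-3}$. Moreover,
$$
c\,nw^2\xi^{-3}\le B\le C\,nw^2\xi^{-2}\log\xi .
$$
Thus $\zeta\le C\xi^{-2}\log^2\xi\to0$ and $\Lambda\le C/w^2=C/\kappa$. By (7), $\mathcal R\to0$.

*Online design.* Since $nw^3\to\infty$, eventually $\lambda_\infty\ge1+w$. Keep only the last $\lceil C_2T_\infty/\sqrt w\rceil$ epochs, and recompute $T,S,\lambda$ for them. For a large absolute $C_2$, Lemma 6(i) gives $S>C_1$, $S\asymp w^{-1/2}$, and $\lambda\ge1+3w/4$.

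Put $\xi=nw^{5/2}\to\infty$ and $L=\lceil24w^{-1}\log\xi\rceil$. Then $L/k_0\to\infty$. As before, $x\ge1+w/2$, $G\le3/w$, and $x_*\le\xi^{-3}$. Now $B\asymp w^{-1/2}\log\xi$ and $b^2\asymp w$. Hence $\zeta\le C\xi^{-1}\log^2\xi\to0$ and $\Lambda\le C/w^3=C/\kappa$. Again $\mathcal R\to0$. ∎

### A.6 Proof of the corollaries

In both designs, $1/n\le\kappa\le2$. For the GraphAD pattern,
$$
\mathcal E\asymp\kappa\mathcal D+\kappa\mathcal D^2/n+\mathcal D^2/n^2 .
$$
The last two terms are each at most $(\kappa\mathcal D)^2$, so the boundary is $\kappa^{-1}$. For the VertexAD pattern, $\mathcal E\asymp\kappa(\mathcal D+\mathcal D^2)$, so the boundary is $\kappa^{-1/2}$. This proves Corollary 3.

If $\lambda_\infty\le1$, Lemma 6(i) gives $1-\lambda\asymp(1-\lambda_\infty)+S^{-2}$. Since $(nS)^{-1/3}=(n^{-2/5})^{5/6}(S^{-2})^{1/6}$, it follows that
$$
w\asymp\max\{1-\lambda_\infty,\ S^{-2},\ n^{-2/5}\}.
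$$
In particular, $1/(Sw)\le C/\sqrt w$, so $\kappa\asymp1/(n\sqrt w)$. Together with $S\asymp1+m/T_\infty$, this proves Corollary 4. ∎
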